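\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ML}{M_{\mathrm{Lip}}}
\newcommand{\JL}{J_{\mathrm{Lip}}}

\title{A Short Proof of the Uniform Concentration Inequality\\ for Two-Sample Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning procedures that optimize an empirical discrepancy between two distributions need error bounds that hold uniformly over a function class. Ni and Huo (2024) gave such a bound for general two-sample statistics in terms of Gaussian complexity. Their proof follows Maurer and Pontil (2019): the statistic is expanded into averages over subsets, whose symmetries are then tracked through an induction.

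We give a shorter proof that needs neither the expansion nor its symmetries. The observation behind it is that the contraction principle holds for arbitrary functions of random signs, with a proof as short as the one for sums. Only McDiarmid's inequality is quoted. We obtain the full theorem with its bound divided by $\sqrt2$. With the original constants, the argument also covers paired samples.
\end{abstract}

\section{Introduction}

Generative modeling, fair representation learning and dimension reduction often select a transformation of the data by optimizing a two-sample statistic. Examples of such statistics are the Maximum Mean Discrepancy (MMD; \citealp{gretton}) and the distance Covariance (dCov; \citealp{szekely}). \citet{nihuo} derive error bounds for these procedures from one concentration inequality, whose proof is the subject of this paper.

We first fix notation. Let $X_1,\dots,X_m$ be i.i.d.\ in $\mathcal X$, and let $Y_1,\dots,Y_n$ be i.i.d.\ in $\mathcal Y$. Put $N:=m+n$ and
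\[
\bZ=(Z_1,\dots,Z_N):=(X_1,\dots,X_m,Y_1,\dots,Y_n).
\]
Let $\cU\subseteq\R^d$, and let $\cH$ be a nonempty class of pairs $h=(h_{\mathcal X},h_{\mathcal Y})$ of measurable maps $h_{\mathcal X}:\mathcal X\to\cU$ and $h_{\mathcal Y}:\mathcal Y\to\cU$. Write $h_l:=h_{\mathcal X}$ for $l\le m$ and $h_l:=h_{\mathcal Y}$ for $l>m$, and set
\[
h(\bZ):=(h_1(Z_1),\dots,h_N(Z_N)),\qquad \cH(\bZ):=\{h(\bZ):h\in\cH\}\subseteq\R^{Nd}.
\]
For a statistic $f:\cU^N\to\R$ and independent samples, the main theorem of \citet[Section 4.1]{nihuo} says that, with probability at least $1-\delta$,
\begin{equation}\label{eq:target}
\sup_{h\in\cH}\bigl|f(h(\bZ))-\E f(h(\bZ))\bigr|
\le \frac{\sqrt{2\pi}}{N}\bigl(2\ML(f)+\JL(f)\bigr)\E\cG(\cH(\bZ))+M(f)\sqrt{\frac{\ln(2/\delta)}{N}}.
\end{equation}
The three seminorms of $f$ and the Gaussian complexity $\cG$ are defined in Section~\ref{sec:mp}.

Our contribution is a simpler proof of \eqref{eq:target} under the same assumptions. It has two parts.
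\begin{enumerate}
\item \emph{Contraction without additivity.} The expected maximum of finitely many functions of random signs is controlled by their discrete partial derivatives (Lemma~\ref{lem:cube}). This follows by averaging out one sign at a time.
\item \emph{Random swaps.} We freeze the data and an independent copy, and let the signs decide which observations are swapped. The hypothesis of the lemma then follows from the definitions of $\ML$ and $\JL$ and the Cauchy--Schwarz inequality.
\end{enumerate}

Section~\ref{sec:motivation} recalls how \eqref{eq:target} is used, and Section~\ref{sec:existing} reviews the known proofs. The results are stated in Section~\ref{sec:main} and compared with other approaches in Section~\ref{sec:alternatives}. Section~\ref{sec:conclusion} concludes. Complete proofs are in Appendix~\ref{sec:proofs}.

\section{Motivation}\label{sec:motivation}

Suppose that $\widehat h$ minimizes $f(h(\bZ))$ over $\cH$, and let $R(h):=\E f(h(\bZ))$ be the population objective. Then $R(\widehat h)-\inf_hR(h)$ is at most twice the left side of \eqref{eq:target}. A deviation bound for each fixed $h$ would not suffice, because $\widehat h$ depends on the data.

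Two sampling schemes occur in practice. When a generator is fitted by MMD, the noise and the observed data are \emph{independent} samples. When dependence is measured by dCov, the observations are \emph{paired}, and $X_i$ may depend on $Y_i$. The first scheme is the setting of \eqref{eq:target}. Our proof adapts to the second in a few lines.

\section{Existing inequalities and their proofs}\label{sec:existing}

Of the results reviewed in this section, only Lemma~\ref{lem:mcd} is used in our proofs.

\subsection{McDiarmid (1998)}

The bounded differences inequality reduces \eqref{eq:target} to a bound on an expected supremum. It plays this role in the earlier proofs as well.

\begin{lemma}[{\citealp[Theorem 3.1]{mcdiarmid}}]\label{lem:mcd}
Let $S$ be a real measurable function of $K$ independent random variables, which need not have the same law. Suppose that changing the $j$-th variable alone changes $S$ by at most $c_j$. Then, for each $\delta\in(0,1)$, with probability at least $1-\delta$,
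\[
S\le\E S+\Bigl(\tfrac12\ln(1/\delta)\sum_{j=1}^Kc_j^2\Bigr)^{1/2}.
\]
\end{lemma}

\subsection{Maurer (2016)}

Contraction inequalities bound $\E\max_h\sum_k\rho_k\psi_k(h)$, where the $\rho_k$ are independent uniform signs, in terms of the increments of the functions $\psi_k$. The scalar case is classical \citep{ledoux,meir}. \citet{maurer16} allows the increments to be bounded by Euclidean distances. He replaces the summands one at a time, each time comparing the two maximizers that correspond to $\rho_k=1$ and $\rho_k=-1$. We borrow this \emph{two-point step} and prove it in \eqref{eq:twopoint}.

\subsection{Maurer and Pontil (2019)}\label{sec:mp}

\citet{mp} treat nonlinear statistics by means of the following seminorms, which we normalize as in \citet{nihuo}. For $\mathbf u\in\cU^N$ and $y,y'\in\cU$, let
\[
D^k_{yy'}f(\mathbf u):=f(\dots,u_{k-1},y,u_{k+1},\dots)-f(\dots,u_{k-1},y',u_{k+1},\dots).
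\]

\begin{assumption}\label{ass:f}
The quantities
\begin{gather*}
\ML(f):=N\max_k\sup\frac{D^k_{yy'}f(\mathbf u)}{\|y-y'\|},\qquad
\JL(f):=N^2\max_{k\ne l}\sup\frac{D^l_{zz'}D^k_{yy'}f(\mathbf u)}{\|y-y'\|},\\
M(f):=N\max_k\sup D^k_{yy'}f(\mathbf u)
\end{gather*}
are finite. The norm is Euclidean, and the suprema run over $\mathbf u\in\cU^N$ and $y,y',z,z'\in\cU$, with $y\neq y'$ in the quotients.
\end{assumption}

\begin{definition}[Gaussian Complexity]
For a nonempty set $\mathcal T\subseteq\R^p$, put $\cG(\mathcal T):=\E\sup_{t\in\mathcal T}\langle\xi,t\rangle\in[0,\infty]$, where $\xi\sim\mathcal N(0,I_p)$.
\end{definition}

For a finite class, Theorem~2 of \citet{mp} bounds the expected one-sided supremum by the first term on the right of \eqref{eq:target}. The proof starts from their Lemma~9, the identity
\begin{equation}\label{eq:old}
f(\mathbf x)-f(\mathbf x')=\sum_{k=1}^N\frac1{2^k}\sum_{A\subseteq\{1,\dots,k-1\}}\Bigl(D^k_{x_kx_k'}f(\mathbf x^A)+D^k_{x_kx_k'}f(\mathbf x^{A^c})\Bigr),
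\end{equation}
where $\mathbf x^A$ agrees with $\mathbf x'$ on $A$ and with $\mathbf x$ elsewhere. Their Lemmas~8 and~10 bound the increments of the $N$ terms. An induction then replaces the terms by Gaussian ones. At each stage an observation is exchanged with its copy, together with some of the Gaussian multipliers introduced earlier. One checks that this reverses the sign of the current term and preserves all the others, so that the two-point step applies. Slepian's lemma finishes the proof.

\subsection{Ni and Huo (2024)}

\citet[Appendix A.2]{nihuo} quote \eqref{eq:old} and the increment bound, and carry out the induction for two samples. In place of Slepian's lemma they add up independent Gaussian multipliers, as we also do. They reach infinite classes through finite nets.

The theorem of Maurer and Pontil does not require identical distributions. Its two-sample version therefore also follows by regarding $h$ as one map on the disjoint union of $\mathcal X$ and $\mathcal Y$. This reduction leaves all the work inside their proof, which is the simplest complete one known to us and is our benchmark.

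\subsection{Need of a contraction inequality for non-additive functions}

The expansion \eqref{eq:old} and the exchange argument serve a single purpose: they make the statistic resemble a sum with independent signs, which is the form that the usual contraction argument expects. Both become unnecessary once contraction is available for functions that are not sums.

\section{Main result: The two-sample inequality from a contraction lemma}\label{sec:main}

We state the theorem in Section~\ref{sec:theorem} and the lemma behind it in Section~\ref{sec:lemma}. Section~\ref{sec:paired} examines the independence assumption.

\subsection{Main result}\label{sec:theorem}

The condition on the function class is that of \citet{nihuo}.

\begin{assumption}\label{ass:H}
For every $\epsilon>0$, finitely many balls of radius $\epsilon$ in the uniform norm cover $\cH$.
\end{assumption}

\begin{theorem}\label{thm:main}
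Let the two samples be independent, and let Assumptions~\ref{ass:f} and~\ref{ass:H} hold. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sup_{h\in\cH}\bigl|f(h(\bZ))-\E f(h(\bZ))\bigr|
\le \frac{\sqrt{\pi}}{N}\bigl(2\ML(f)+\JL(f)\bigr)\E\cG(\cH(\bZ))+M(f)\sqrt{\frac{\ln(2/\delta)}{2N}}.
\]
The right side is that of \eqref{eq:target} divided by $\sqrt2$. In particular, \eqref{eq:target} holds.
\end{theorem}

The proof is given in Section~\ref{sec:proof-main}.

\subsection{Contraction without additivity}\label{sec:lemma}

For $F:\{\pm1\}^N\to\R$, define
\[
\partial_kF(\rho):=\tfrac12\bigl[F(\dots,\rho_{k-1},1,\rho_{k+1},\dots)-F(\dots,\rho_{k-1},-1,\rho_{k+1},\dots)\bigr].
\]
We write $\E_\rho$ for the uniform average over $\rho\in\{\pm1\}^N$. A random vector $W$ is \emph{symmetric} if $W$ and $-W$ have the same law.

\begin{lemma}[Contraction on the Cube]\label{lem:cube}
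Let $T$ be a nonempty finite set, and let $F_t:\{\pm1\}^N\to\R$ for $t\in T$. Let $W_1,\dots,W_N$ be independent, integrable, symmetric random vectors in $\R^T$. Suppose that
\begin{equation}\label{eq:hyp}
|\partial_kF_h(\rho)-\partial_kF_g(\rho)|\le\E|W_k(h)-W_k(g)|
\end{equation}
for all $k$, all $\rho$ and all $h,g\in T$. Then
\[
\E_\rho\max_{t\in T}F_t(\rho)\le\E\max_{t\in T}\Bigl[\E_\rho F_t+\sum_{k=1}^NW_k(t)\Bigr].
\]
\end{lemma}

The proof is given in Section~\ref{sec:proof-cube}. It is short because \eqref{eq:hyp} survives two operations: averaging out a sign, and adding a constant to each $F_t$. The special case $F_t(\rho)=\sum_k\rho_k\psi_k(t)$ gives the vector contraction inequality of \citet{maurer16}.

\subsection{Discussion: Dependence between the samples}\label{sec:paired}

Independence of the two samples is mentioned at the start of Section~4 of \citet{nihuo} and is used in their proof, although their theorem does not repeat it. Some condition of this kind is necessary. Take $m=n$ and $\cU=\{\pm1\}$, let $\cH$ contain only the identity, and let $f(\mathbf x,\mathbf y)=n^{-1}\sum_ix_iy_i$. Put $Y_i=\tau X_i$, where $\tau,X_1,\dots,X_n$ are independent uniform signs. Each sample is i.i.d., yet the left side of \eqref{eq:target} equals $1$ and the right side equals $4\sqrt{\ln(2/\delta)/N}$.

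Dependence within pairs can be allowed, at the price of the factor $\sqrt2$ gained in Theorem~\ref{thm:main}.

\begin{proposition}[Paired Samples]\label{prop:paired}
Let $m=n$, and let the pairs $(X_i,Y_i)$ be independent of one another, with arbitrary dependence within each pair. Under Assumptions~\ref{ass:f} and~\ref{ass:H}, for every $\delta\in(0,1)$, inequality \eqref{eq:target} holds with probability at least $1-\delta$.
\end{proposition}

The proof is given in Section~\ref{sec:proof-paired}.

\section{Alternative approaches and what our proof saves}\label{sec:alternatives}

\subsection{Expansion over subsets}

The closest earlier argument is that of \citet{mp}. Table~\ref{tab:compare} lists the ingredients of each proof.

\begin{table}[htbp]
\centering\small
\caption{Ingredients of the three proofs. All three also use McDiarmid's inequality.}\label{tab:compare}
\medskip
\begin{tabular}{llll}
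\toprule
Ingredient & Maurer--Pontil & Ni--Huo & This paper\\
\midrule
Expansion \eqref{eq:old} & Lemma 9, Appendix D & quoted & none\\
Exchange invariance of its terms & needed & needed & none\\
Exchange of Gaussian multipliers & at each stage & at each stage & none\\
Slepian's lemma & quoted & none & none\\
Increment bound & Lemmas 8 and 10 & quoted & \eqref{eq:derivative}--\eqref{eq:increment}\\
Induction with the two-point step & needed & needed & needed\\
\bottomrule
\end{tabular}
\end{table}

The two proofs are related. Unrolling our induction would produce the terms of \eqref{eq:old}, with the coordinates in reverse order, and our increment bound is a reweighted form of their Lemma~10. The saving is that these terms never have to be found, summed or checked for symmetry. Moreover, the data are frozen before the induction begins, so the Gaussian terms do not depend on the signs and need no further attention.

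As for constants, the last display of their proof contains $\sqrt{2\pi}\,(4\ML^2+\JL^2)^{1/2}$, which is smaller than the factor they state. Our factor $\sqrt\pi\,(2\ML+\JL)$ never exceeds this one either, and equals it only when $\JL=2\ML$.

Removing the last step of a martingale and inducting backwards is a familiar device. It appears in the minimax analysis of online prediction (see \citealp{cesa}) and in the tensorization of convex domination (see \citealp[Theorem 19]{davis}). We claim novelty only for the formulation in Lemma~\ref{lem:cube} and its use here.

\subsection{Sub-Gaussian comparison}

With the data frozen, the process $(F_h)$ of Section~\ref{sec:proof-main} has sub-Gaussian increments. One could therefore replace Lemma~\ref{lem:cube} by the comparison theorem of \citet{talagrand}. A bound of this kind for smooth statistics, up to a universal constant, is due to \citet{maurer15}.

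The comparison theorem now has shorter proofs \citep{vanhandel,khribch}, but they are still considerably longer than that of Lemma~\ref{lem:cube}. They also do not give the constant in \eqref{eq:target} along this route. That would require a comparison constant of at most $\sqrt\pi$, whereas \citet{khribch} obtain $2e$ for general processes. Lemma~\ref{lem:cube} uses the product structure of the cube and gives $\sqrt{\pi/2}$.

\section{Conclusion}\label{sec:conclusion}

The uniform concentration inequality for two-sample statistics can be proved in the same three steps as the classical bound for sample averages: symmetrization, contraction and bounded differences. The one change needed is to state the contraction lemma for arbitrary functions of the signs. The resulting proof improves the stated constants and extends to paired observations.

\appendix
\section{Technical Proofs}\label{sec:proofs}

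Sections~\ref{sec:proof-cube} and~\ref{sec:proof-main} together form the whole proof of Theorem~\ref{thm:main}. Section~\ref{sec:proof-paired} treats paired samples.

\subsection{Proof of Lemma \ref{lem:cube}}\label{sec:proof-cube}

\begin{proof}
We use induction on $N$, the case $N=0$ being an identity. Write $F_t=A_t+\rho_NB_t$, where $A_t$ is the average of $F_t$ over $\rho_N$ and $B_t=\partial_NF_t$. Neither depends on $\rho_N$.

Fix $\rho_1,\dots,\rho_{N-1}$. Let $h$ maximize $A_t+B_t$, let $g$ maximize $A_t-B_t$, and put $\Delta:=W_N(h)-W_N(g)$. By symmetry, $\E|r+\Delta|=\frac12\E(|\Delta+r|+|\Delta-r|)\ge\E|\Delta|$ for every real $r$. Hence, by \eqref{eq:hyp},
\begin{equation}\label{eq:twopoint}
\begin{aligned}
2\,\E_{\rho_N}\max_tF_t
&=A_h+A_g+(B_h-B_g)\\
&\le A_h+A_g+\E|A_h-A_g+\Delta|\\
&=2\,\E\max\{A_h+W_N(h),\,A_g+W_N(g)\}.
\end{aligned}
\end{equation}
The last line uses $2\max\{x,y\}=x+y+|x-y|$ and $\E W_N=0$. Enlarging the maximum to all of $T$ and averaging over the other signs gives
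\[
\E_\rho\max_tF_t\le\E\,\E_\rho\max_t\,[A_t+W_N(t)].
\]

Now fix $W_N$. For $k<N$, the derivative $\partial_k[A_t+W_N(t)]$ is the average of $\partial_kF_t$ over $\rho_N$. So the functions $A_t+W_N(t)$ on $\{\pm1\}^{N-1}$ satisfy \eqref{eq:hyp} with $W_1,\dots,W_{N-1}$. Their means are $\E_\rho F_t+W_N(t)$. Applying the induction hypothesis to them and integrating over $W_N$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof-main}

\begin{proof}
Put $a:=\ML(f)/N$ and $b:=\JL(f)/N^2$. By Assumption~\ref{ass:f}, $f$ is $a$-Lipschitz in each argument. Since $D^k$ and $D^l$ commute, $D^k_{yy'}f$ is $b$-Lipschitz in each argument $l\ne k$. Let
\[
S_\pm:=\sup_{h\in\cH}\pm\bigl[f(h(\bZ))-\E f(h(\bZ))\bigr].
\]
In Steps 1--3 the class $\cH$ is finite.

\medskip\noindent\emph{Step 1: Random swaps.}
Let $\bZ^+$ and $\bZ^-$ be independent copies of $\bZ$. For an array $w=(w_l^s)_{l\le N,\,s=\pm}\in\cU^{2N}$ and $\rho\in\{\pm1\}^N$, write $w^\rho:=(w_1^{\rho_1},\dots,w_N^{\rho_N})$. Define
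\[
w_l^s(h):=h_l(Z_l^s),\qquad F_h(\rho):=f(w(h)^\rho)-f(w(h)^{-\rho}).
\]
Swapping $Z_l^+$ with $Z_l^-$ preserves the joint law of the data, so $\E\max_hF_h(\rho)$ is the same for every $\rho$. By Jensen's inequality,
\begin{equation}\label{eq:sym}
\E S_+\le\E\max_hF_h(1,\dots,1)=\E\,\E_\rho\max_hF_h(\rho).
\end{equation}
Fix $\bZ^+$ and $\bZ^-$. Each $F_h$ is odd in $\rho$, so $\E_\rho F_h=0$.

\medskip\noindent\emph{Step 2: The hypothesis of the lemma.}
With $w=w(h)$, we have
\begin{equation}\label{eq:derivative}
\partial_kF_h(\rho)=\tfrac12D^k_{w_k^+w_k^-}f(w^\rho)+\tfrac12D^k_{w_k^+w_k^-}f(w^{-\rho}).
\end{equation}
An entry $w_l^s$ with $l\ne k$ occurs in only one of these two terms. As a function of $w\in\cU^{2N}$, the right side is therefore $c_{kl}$-Lipschitz in the entry $w_l^s$, where $c_{kk}:=a$ and $c_{kl}:=b/2$ for $l\ne k$. Every row and every column of the matrix $(c_{kl})$ sums to $L:=a+(N-1)b/2$.

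Take independent vectors $\xi_{kl}^s\sim\mathcal N(0,I_d)$, and set
\[
W_k(h):=\sum_{l,s}\sqrt{\pi Lc_{kl}}\,\langle\xi_{kl}^s,w_l^s(h)\rangle.
\]
Passing from $w(h)$ to $w(g)$ one entry at a time and then applying the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:increment}
\begin{aligned}
|\partial_kF_h(\rho)-\partial_kF_g(\rho)|
&\le\sum_{l,s}c_{kl}\|w_l^s(h)-w_l^s(g)\|\\
&\le\Bigl(2L\sum_{l,s}c_{kl}\|w_l^s(h)-w_l^s(g)\|^2\Bigr)^{1/2}
=\E_\xi|W_k(h)-W_k(g)|.
\end{aligned}
\end{equation}
The equality holds because a $\mathcal N(0,\sigma^2)$ variable has absolute mean $\sigma\sqrt{2/\pi}$.

\medskip\noindent\emph{Step 3: Contraction.}
In $\sum_kW_k(h)$, the entry $w_l^s(h)$ is paired with $\zeta_l^s:=\sum_k\sqrt{\pi Lc_{kl}}\,\xi_{kl}^s$. These $2N$ vectors are independent, each with law $\mathcal N(0,\pi L^2I_d)$. Lemma~\ref{lem:cube} thus gives
\[
\E_\rho\max_hF_h(\rho)\le\E_\xi\max_h\sum_{l,s}\langle\zeta_l^s,h_l(Z_l^s)\rangle
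\le\sqrt\pi\,L\,\bigl[\cG(\cH(\bZ^+))+\cG(\cH(\bZ^-))\bigr].
\]
Insert this in \eqref{eq:sym} and use $2L\le2a+Nb$. The same argument applies to $-f$, which has the same seminorms, so
\begin{equation}\label{eq:mean}
\E S_\pm\le\frac{\sqrt\pi}{N}\bigl(2\ML(f)+\JL(f)\bigr)\E\cG(\cH(\bZ)).
\end{equation}

\medskip\noindent\emph{Step 4: Infinite classes and the tail bound.}
By Assumption~\ref{ass:H}, $\cH$ has a countable subset that is dense in the uniform norm. Since $f$ is Lipschitz, the suprema defining $S_\pm$ and $\cG(\cH(\bZ))$ may be restricted to this subset, and so they are measurable. Each $S_\pm$ is then an increasing limit of maxima over finite subclasses, all bounded by $M(f)$ in absolute value. A subclass has no larger Gaussian complexity than $\cH$, so \eqref{eq:mean} holds for $\cH$ by bounded convergence.

Changing one observation changes $S_\pm$ by at most $M(f)/N$. By Lemma~\ref{lem:mcd}, each of the two inequalities
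\[
S_\pm\le\E S_\pm+M(f)\sqrt{\frac{\ln(2/\delta)}{2N}}
\]
fails with probability at most $\delta/2$. The supremum in the theorem equals $\max\{S_+,S_-\}$, so a union bound and \eqref{eq:mean} complete the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:paired}}\label{sec:proof-paired}

\begin{proof}
Keep the notation of Section~\ref{sec:proof-main}, and first let $\cH$ be finite. Swapping a whole pair with its copy preserves the law of the data. Hence \eqref{eq:sym} holds for the odd functions $\widetilde F_h(\eta):=F_h(\eta,\eta)$ of $\eta\in\{\pm1\}^n$.

Let $\rho'$ be $(\eta,\eta)$ with entry $i$ set to $-1$ and entry $n+i$ set to $1$. Changing these two signs one after the other shows that
\[
\partial_i\widetilde F_h(\eta)=\partial_iF_h(\rho')+\partial_{n+i}F_h(\rho').
\]
The bound \eqref{eq:increment} holds for any fixed data, and the variables $\Delta_k:=W_k(h)-W_k(g)$ are independent centered Gaussians. Therefore
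\[
|\partial_i\widetilde F_h(\eta)-\partial_i\widetilde F_g(\eta)|\le\E_\xi|\Delta_i|+\E_\xi|\Delta_{n+i}|\le\sqrt2\,\E_\xi|\Delta_i+\Delta_{n+i}|.
\]
Lemma~\ref{lem:cube} now applies with the vectors $\sqrt2\,(W_i+W_{n+i})$, $i\le n$, whose sum is $\sqrt2\sum_kW_k$. So \eqref{eq:mean} holds with an additional factor $\sqrt2$, and it extends to infinite classes as in Step~4.

Finally, apply Lemma~\ref{lem:mcd} to the $n$ independent pairs, with $c_j=2M(f)/N$ and with $\delta/2$ in place of $\delta$. The deviation term is $M(f)\sqrt{\ln(2/\delta)/N}$, and a union bound gives \eqref{eq:target}.
\end{proof}

\end{document}
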